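# Directional Smoothing for Query-Efficient Simulation of Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generative models and samplers are diffusions whose drift is available only as a black box. Recent algorithms sample such processes with high accuracy, or even exactly, but the number of drift evaluations that this requires has remained unknown. In this work, we determine it for additive noise and an arbitrary measurable drift of norm at most $G$. Let $\tau=G^2T\ge1$, where $T$ is the time horizon, and let $L=\min\{d,\log(1/\varepsilon)\}$. We show that total variation error $\varepsilon\ge0$ in dimension $d$ can be reached with $O(\tau\log^2(2\tau)+\sqrt{\tau L})$ expected queries, and that $\Omega(\tau+\sqrt{\tau L})$ are necessary, even for smooth drifts. For fixed $\tau$, the optimal cost thus grows as $\sqrt{\log(1/\varepsilon)}$ until it reaches $\Theta(\sqrt d)$, the cost of an exact sample. Our method builds on the dimension-free analysis of randomized smoothing for vector functions.

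## 1 Introduction

Neural stochastic differential equations, diffusion models and Langevin samplers all produce their output by running a process of the form

$$dX_t=b(t,X_t)\,dt+dW_t,\qquad X_0=0\in\mathbb R^d. \tag{1}$$

The drift $b$ is typically a neural network or a stochastic gradient, and its evaluations dominate the cost. A learned drift need not be smooth, and it need not be the gradient of any function.

Time discretization introduces a bias, and two lines of research aim to remove it. The first seeks *exact* samples. Blanchet and Zhang [5] gave an exact sampler for general multivariate diffusions, with infinite expected running time. Blanchet, Jin and Liu [4] recently obtained finite expected work for coefficients with bounded derivatives. The second line seeks *high-accuracy* samples, whose cost is multiplied by a power of $\log(1/\varepsilon)$ [6, 7, 10].

These results leave the optimal cost open. How must it grow with the accuracy? Can it be independent of the dimension? Is an exact sample more expensive than a very accurate one?

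We answer these questions for bounded drifts, using an idea from certified robustness. Pautov et al. [15] proved that Gaussian smoothing makes a bounded vector function Lipschitz with a constant that does not depend on the dimension. Their proof rotates the noise so that only one of its coordinates matters. We apply this rotation after every query, along the vector that the oracle returned. Simulation errors then become tail events of scalar Gaussians, which can be sampled on purpose and cancelled.

**We make three contributions:**

- We construct a sampler for (1) that needs no regularity of the drift, tolerates noisy queries, and covers every accuracy, including $\varepsilon=0$.
- We prove a lower bound that matches its dependence on $d$ and $\varepsilon$ up to constants, and its dependence on $\tau$ up to a squared logarithm. To our knowledge, these are the first matching bounds for this problem.
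- For diffusion models of bounded data, we replace the multiplicative polylogarithmic cost of accuracy in [6, 10] by an additive term proportional to $\sqrt{\log(1/\varepsilon)}$, in expected query count.

## 2 Problem statement

### 2.1 Notation

All norms of vectors are Euclidean. We write $\varphi_t$ for the density of $\mathcal N(0,t\,\mathrm{Id})$ and $B$ for a standard Brownian motion. Let $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$. This is the volume of the unit ball in $\mathbb R^k$, so $\omega_k\le2^k$.

The drift is Borel and satisfies $\|b\|\le G$. By Girsanov's theorem, (1) then has a unique weak solution, which is Markov. Its transition kernel over a time interval $I=[s_I,t_I]$ is denoted by $P_I$.

### 2.2 Simulation from drift queries

A query $(t,x)$ returns a vector of norm at most $G$ whose mean is $b(t,x)$. Any noise in the answers is fresh for each query. The oracle is *exact* if it returns $b(t,x)$ itself.

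A sampler knows $G,T,d$ and $\varepsilon$, computes with real numbers, and queries adaptively. It is *$\varepsilon$-accurate* if, for every drift and oracle, its output is within total variation distance $\varepsilon$ of $X_T$. Its cost is the worst-case expected number of queries.

The process $GX_{t/G^2}$ has drift bounded by $1$ and horizon $\tau=G^2T$. We may assume $\tau\ge1$, since $G$ can always be increased. Our goal is to find the least cost $\mathsf{Cost}(d,\tau,\varepsilon)$ of an $\varepsilon$-accurate sampler. Throughout,

$$0\le\varepsilon\le\tfrac1{10},\qquad L=\min\{d,\log(1/\varepsilon)\}.$$

Except in Section 5, we use the scaling $G=1$, $T=\tau$.

## 3 Randomized smoothing

### 3.1 Background

For a bounded function $F$, let $H_tF(x)=\mathbb E F(x+\sqrt t\,\xi)$, where $\xi\sim\mathcal N(0,\mathrm{Id})$. For any vector $v$,

$$\langle v,\nabla H_tF(x)\rangle=\frac{\mathbb E\big[F(x+\sqrt t\,\xi)\langle v,\xi\rangle\big]}{\sqrt t},\qquad |\langle v,\nabla H_tF\rangle|\le\sqrt{\frac2{\pi t}}\,\|v\|\,\|F\|_\infty. \tag{2}$$

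Bounding $\langle v,\xi\rangle$ by $\|v\|\|\xi\|$ would lose a factor $\sqrt d$. Rotating $v$ onto a coordinate axis avoids this loss. The scalar bound appears in [16], and the rotation is how [15, Theorem 1] extends it to vector functions.

### 3.2 Smoothing along a vector field

**Expansion of the transition kernel.** The generator of (1) differs from that of Brownian motion by $\langle b,\nabla\rangle$, which is the operator in (2). Iterating this observation gives the parametrix expansion [1, 2, 11], which we use in the following form.

Fix an interval $J$ of length $h$. Draw $k\ge0$ with probability $2^{-k-1}$. Then draw *marks* $r_1<\dots<r_k$ in $J$ with density proportional to $\prod_i\Delta_i^{-1/2}$, where $\Delta_i=r_{i+1}-r_i$ and $r_{k+1}=t_J$. The marks are independent of $B$. Let $b_i$ be the answer to the query $(r_i,B_{r_i})$, and set

$$A_i=16\sqrt h\,\Big\langle b_i,\frac{B_{r_i+\Delta_i}-B_{r_i}}{\sqrt{\Delta_i}}\Big\rangle,\qquad V_J=2\,\omega_k8^{-k}\prod_{i=1}^kA_i. \tag{3}$$

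**Lemma 1 (Unbiased weight).** *For bounded Borel $F$, we have $P_JF(x)=\mathbb E[F(B_{t_J})V_J\mid B_{s_J}=x]$.*

The weight $V_J$ costs one query on average. It is signed and unbounded, so it cannot serve as an acceptance probability. Section 4 removes this obstacle.

**Cost of simulation.** Our main results are the following. Their proofs, and those of the lemmas, are in the Appendix.

**Theorem 1 (Upper bound).** *There is an $\varepsilon$-accurate sampler of cost*
$$O\big(\tau\log^2(2\tau)+\sqrt{\tau L}\big).$$
*In particular, an exact sample costs $O(\tau\log^2(2\tau)+\sqrt{\tau d})$.*

**Theorem 2 (Lower bound).** *Every $\varepsilon$-accurate sampler has cost $\Omega(\tau+\sqrt{\tau L})$. This holds even for exact oracles and infinitely differentiable drifts whose derivatives of each order are bounded independently of $d,\tau$ and $\varepsilon$.*

All implied constants are absolute. Comparing the two bounds gives the answer to the questions in the introduction.

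**Theorem 3 (Query complexity).** *If $L\ge\tau\log^4(2\tau)$, then $\mathsf{Cost}(d,\tau,\varepsilon)=\Theta(\sqrt{\tau L})$. For every fixed $\tau$,*
$$\mathsf{Cost}(d,\tau,\varepsilon)=\Theta\Big(\sqrt{\min\{d,\log(1/\varepsilon)\}}\Big).$$

## 4 Simulation protocol

The sampler clips the factors $A_i$ on short time intervals, which makes rejection sampling possible. It then cancels the resulting bias on longer and longer intervals.

### 4.1 Partition of time

Call an integer $n\ge1$ *admissible* if $m=2^n$ satisfies $m\ge2^{26}n^2T$. Every integer above an admissible one is admissible. For such $n$, put

$$\Lambda=\frac m{256\sqrt T},\qquad\text{so that}\quad\Lambda^2\ge1024\,m. \tag{4}$$

We build a complete binary tree of intervals with root $[0,T]$ and depth $n$. Its $m$ leaves are called *cells* and its other nodes *blocks*. Each block $I$ carries a positive function $u_I$, which acts as a speed limit. At the root,

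$$u_{[0,T]}(r)=\frac m{128T}+\frac\Lambda{\sqrt{T-r}}.$$

A block $I$ is split into children $I',I''$ at the point that halves $\int_Iu_I$. If a child $J$ is a block with $N$ cells, we set

$$u_J(r)=u_I(r)+\sqrt{\frac{80(N+n)}{t_J-r}}. \tag{5}$$

The tree does not depend on the drift.

**Lemma 2 (Cells are short).** *Every cell has length $h\le4T/m$. If $[r,r+\Delta]$ lies in this cell, with $\Delta>0$, and a block $I$ contains the cell, then $\sqrt{h\Delta}\,u_I(r)\le1/32$.*

### 4.2 Estimation of the bias

Place marks independently in all cells, as in Section 3.2. For a block $I$, let $V_I$ be the product of the weights of its cells. By Lemma 1 and the Markov property, $V_I$ represents $P_I$ in the same sense.

Let $v_i=b_i/\|b_i\|$, with a fixed unit vector used when $b_i=0$. A block $I$ is *regular* if every mark in it satisfies

$$\frac{|\langle v_i,B_{t_I}-B_{r_i}\rangle|}{t_I-r_i}\le u_I(r_i). \tag{6}$$

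Only one coordinate of the motion is constrained at each mark.

For a cell $J$, let $V_J^*$ be the weight (3) with every $A_i$ clipped to $[-1,1]$. For a block, define

$$V_I^*=V^*_{I'}V^*_{I''}+D_I,\qquad D_I=\mathbf 1\{I\text{ is regular}\}\,\big(V_I-V^*_{I'}V^*_{I''}\big). \tag{7}$$

A regular block thus undoes all clipping inside it. Let $Q_IF(x)=\mathbb E[F(B_{t_I})V_I^*\mid B_{s_I}=x]$. At the root we also use $D^\sharp$, which is $D_{[0,T]}$ without the indicator. Replacing $D_{[0,T]}$ by $D^\sharp$ turns $Q_{[0,T]}$ into the true kernel $P_{[0,T]}$.

The main step is that these corrections have estimators that are small with probability one.

**Lemma 3 (Bounded correction).** *Let $I$ be a block with $N$ cells. For all $x,y$, one can use $N$ expected queries to generate $\widehat D_I(x,y)$ such that*
$$\mathbb E\widehat D_I(x,y)=\mathbb E[D_I\mid B_{s_I}=x,\ B_{t_I}=y],\qquad|\widehat D_I(x,y)|\le16^{-N}/m.$$
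*If $\Lambda^2\ge64d$, $x=0$ and $\|y\|\le m/512$, the same holds at the root for $D^\sharp$.*

### 4.3 Algorithms and their applicability

For a cell $J$ with $k$ marks, put $U_J=1+V_J^*\mathbf 1\{k\ge1\}$ and $M_J=1$. Note that $U_J\in[\frac12,\frac32]$. For a block $I$ with $N$ cells, put

$$\theta_I=4^{-N}/m,\qquad M_I=(1-\theta_I)M_{I'}M_{I''}+1/m.$$

**Algorithm 1.** RATIO$(I,x,y)$

*Returns:* an unbiased estimate of the density of $Q_I(x,\cdot)$ at $y$, divided by $\varphi_{|I|}(y-x)$.

1. If $I$ is a cell, draw marks and a Brownian bridge from $x$ to $y$, and return $U_I$.
2. Otherwise, draw the position $z$ of this bridge at the splitting time of $I$.
3. Set $\Pi=\text{RATIO}(I',x,z)\cdot\text{RATIO}(I'',z,y)$.
4. Return $\Pi+\widehat D_I(x,y)$.

**Algorithm 2.** DRAW$(I,x)$

*Returns:* a point with sub-probability law $Q_I(x,\cdot)/M_I$, or failure.

1. If $I$ is a cell, draw marks and a Brownian path from $x$, and accept with probability $U_I/2$. Repeat until acceptance, and return the endpoint.
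2. Otherwise, with probability $1/(mM_I)$, draw $y\sim\mathcal N(x,|I|\,\mathrm{Id})$ and compute $\Pi$ and $\widehat D_I$ as in Algorithm 1. Return $y$ with probability $m(\theta_I\Pi+\widehat D_I)$, and fail otherwise.
3. With the remaining probability, return DRAW$(I'',\text{DRAW}(I',x))$. If either call fails, so does this one.

**Lemma 4 (Correctness).** *The algorithms meet these specifications, and $1\le M_I\le e$. On a node with $N$ cells, RATIO returns a value in $[2\cdot4^{-N},4^N/2]$ and uses at most $N(n+1)$ expected queries. DRAW at the root uses at most $3m$ expected queries.*

Take the least admissible $n$ with $m\ge2^{11}\sqrt{TL}$, so that $\Lambda^2\ge64L$.

**Approximate sampler ($L<d$).** Repeat DRAW$([0,T],0)$ until it succeeds.

**Exact sampler ($L=d$).** Use $D^\sharp$ at the root, and write $M=M_{[0,T]}$. Repeat the following attempt until it succeeds.

- With probability $M/(M+1/m)$, run DRAW$([0,T],0)$. Fail if the endpoint has $\|y\|>m/512$. In step 2 at the root, check this before computing any estimate.
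- Otherwise draw $y\sim\varphi_{2T}$, and fail if $\|y\|\le m/512$. Let $m_y$ be the least power of two with $m_y\ge512\|y\|$. Compute $Y=\text{RATIO}([0,T],0,y)$ on the tree with $m_y$ cells. Return $y$ with probability $mY\varphi_T(y)/\varphi_{2T}(y)$, and fail otherwise.

## 5 Application to diffusion models

Let $X$ be a data point with $\|X\|\le R$, and let the target be the law of $X+\sigma\xi$. The process $Y_t=tX+W_t$ solves (1), for another Brownian motion, with the denoiser $f(t,y)=\mathbb E[X\mid Y_t=y]$ as drift [14]. At time $T=\sigma^{-2}$, the vector $\sigma^2Y_T$ has the target law. For a learned denoiser $\hat f$, define the score error

$$\varepsilon_{\rm sc}^2=\int_0^T\mathbb E\|\hat f(t,Y_t)-f(t,Y_t)\|^2\,dt.$$

**Corollary 1.** *Let $\tau=\max\{1,R^2/\sigma^2\}$. For any Borel $\hat f$, the target can be sampled with total variation error at most $\varepsilon+\varepsilon_{\rm sc}/2$ using $O(\tau\log^2(2\tau)+\sqrt{\tau L})$ expected evaluations of $\hat f$.*

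The table compares this with the earlier bounds for the same setting, as reported in [6].

| Method | Score error | Queries |
|---|---|---|
| Gatmiry et al. [10] | sub-exponential | $\widetilde O(\tau\log^2(1/\varepsilon))$ |
| Chen et al. [6] | mean square | $\widetilde O(\tau\log^3(1/\varepsilon))$ |
| Corollary 1 | mean square | $O\big(\tau\log^2(2\tau)+\sqrt{\tau\min\{d,\log(1/\varepsilon)\}}\big)$, in expectation |

When $d\le\tau$, the simulation error can be removed entirely with $O(\tau\log^2(2\tau))$ expected queries.

## 6 Limitations

### 6.1 Tightness of the bounds

The first terms in Theorems 1 and 2 differ by a factor $\log^2(2\tau)$, and we do not close this gap. We bound the expected number of queries, as is customary for exact simulation. A deterministic limit on the number of queries is a different requirement. The constants were chosen to simplify the proofs and are too large for practical use, and we report no experiments.

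### 6.2 Scope of the model

The noise in (1) is additive and the drift is bounded. The lower bound concerns drift queries, so it does not apply when a potential can also be evaluated. We do not claim it for the subclass of true denoisers. Corollary 1 needs the denoiser at all noise levels, whereas [6] uses a discrete schedule and also adapts to the intrinsic dimension of the data.

## 7 Related work

Exact simulation by rejection was introduced by Beskos and Roberts [3], whose approach needs a gradient drift in higher dimensions. The samplers of [4, 5] remove this restriction. They allow state-dependent noise, which we do not, and assume differentiable coefficients. First-order rejection sampling [6] clips unbiased estimates, as we do within cells, and [7] applies path-level rejection to log-concave sampling. Signed estimators such as (3) come from [1, 2, 11], where they are used to estimate expectations. Tzen and Raginsky [17] studied them for neural drifts. Combining a cheap approximation with a rare correction is classical [8], as is importance sampling from mixtures [12]. Correcting rarer errors at larger scales recalls the construction of Gács [9]. Our lower bound adapts the observation behind the Keane–O'Brien condition for Bernoulli factories [13]: a short run on one input is not too unlikely on another.

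## 8 Conclusion and future work

We used the one-coordinate argument behind smoothed embeddings to simulate diffusions with a black-box drift. For a fixed horizon, the optimal expected cost is of order $\sqrt{\min\{d,\log(1/\varepsilon)\}}$, whether the drift is smooth or merely measurable. Natural next steps are to remove the logarithmic gap in the horizon, to reduce the constants, and to treat state-dependent noise.

## Appendix A. Proofs

### A.1 Unbiased weight (Lemma 1)

For bounded continuous $F$, Itô's formula applied to $H_{t-r}F(X_r)$ gives

$$P_{[s,t]}F=H_{t-s}F+\int_s^tP_{[s,r]}\big(\langle b(r,\cdot),\nabla H_{t-r}F\rangle\big)\,dr.$$

By (2), both sides integrate $F$ against finite signed measures. The identity therefore extends to bounded Borel $F$, and we may apply it repeatedly to the function inside the integral.

The Dirichlet integral over the marks is $\int\prod_{i\le k}\Delta_i^{-1/2}\,dr=\omega_kh^{k/2}$. By (2), the remainder after $k$ iterations is at most $\omega_kh^{k/2}\|F\|_\infty$, which tends to zero. Using the identity in (2) for each gradient, we obtain the absolutely convergent series

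$$P_JF(x)=\sum_{k\ge0}\omega_kh^{k/2}\,\mathbb E\Big[F(B_{t_J})\prod_{i=1}^k\Big\langle b(r_i,B_{r_i}),\frac{B_{r_i+\Delta_i}-B_{r_i}}{\sqrt{\Delta_i}}\Big\rangle\ \Big|\ k,\ B_{s_J}=x\Big].$$

Given the path and the marks, the answers $b_i$ are independent and unbiased, so they may replace the drift values. Finally, $2^{-k-1}\cdot2\omega_k8^{-k}(16\sqrt h)^k=\omega_kh^{k/2}$. ∎

### A.2 Cells are short (Lemma 2)

Put $\kappa=T/m$, so that $n\sqrt\kappa\le2^{-13}$. For a block $I$, let $\mu(I)$ be $\int_Iu_I$ divided by the number of its cells. At the root, $\mu=1/64$. We show by induction down the tree that $\mu\le1/32$.

Suppose that $\mu(I)\le1/32$, and let $J$ be a child of $I$ with $N$ cells. Then $\int_Ju_I\le N/32$. Since $u_I\ge1/(128\kappa)$, this gives $|J|\le4N\kappa$. If $J$ is a block, (5) yields

$$\mu(J)-\mu(I)=\frac{2\sqrt{80(N+n)|J|}}N\le36\sqrt\kappa\,\big(1+\sqrt{n/N}\big).$$

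The sum of these increments over $N=2,4,\dots,m/2$ is at most $128n\sqrt\kappa\le1/64$. This completes the induction.

Hence every cell $J=[s,s+h]$ has $h\le4\kappa$. The functions $u_I$ increase down the tree, so also $\int_Ju_I\le1/32$ for every ancestor $I$.

On $J$, the function $u_I$ is a positive combination of a constant and of terms $(t-r)^{-1/2}$ with $t\ge s+h$. For such a term,

$$\frac\Delta{t-r}\le\frac{s+h-r}{t-r}\le\frac h{t-s},\qquad\text{so}\qquad\sqrt{\frac{h\Delta}{t-r}}\le\frac h{\sqrt{t-s}}\le\int_J\frac{dr'}{\sqrt{t-r'}}.$$

For the constant term, use $\sqrt{h\Delta}\le h$. Summing gives $\sqrt{h\Delta}\,u_I(r)\le\int_Ju_I\le1/32$. ∎

### A.3 Bounded correction (Lemma 3)

Draw the marks of $I$ and condition on their times. Let $k$ be their number, so $\mathbb Ek=N$. If $k=0$, return zero. Write $D$ for $D_I$ or $D^\sharp$.

Each $V^*$ arises from the corresponding $V$ by clipping some factors. It is therefore $V$ times a number in $[0,1]$, and

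$$|D|\le|V_I|\le2^N4^{-k}\prod_i|A_i|. \tag{8}$$

**Gaussian coordinates of the bridge.** Under the bridge from $x$ to $y$, for $s_I\le r<t\le t_I$,

$$\frac{B_t-B_r}{t-r}=\frac{y-B_r}{t_I-r}+\sqrt{\frac1{t-r}-\frac1{t_I-r}}\;Z(r,t). \tag{9}$$

Here $Z(r,t)$ is a standard Gaussian vector, independent of the path and the answers up to time $r$. When $t=t_I$ its coefficient vanishes, and we take it to be an auxiliary independent vector. With $J(i)$ the child of $I$ containing $r_i$, define

$$\nu_i=\langle v_i,Z(r_i,r_i+\Delta_i)\rangle,\qquad\eta_i=\langle v_i,Z(r_i,t_{J(i)})\rangle,\qquad\zeta_i=Z(s_I,r_i),\qquad S=\sum_i\nu_i^2.$$

**The estimator.** We need the path only at the marks and the cell endpoints. Consider three ways of generating it.

1. Proceed in time order. After each query, draw the next position with the variance of $\nu_i$ doubled.
2. Choose a mark $i$ uniformly. Generate the bridge and the answers up to $r_i$, and draw $B_{t_{J(i)}}$ with the variance of $\eta_i$ doubled. Fill in the rest from the original conditional law.
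3. Choose a mark $i$ uniformly, and draw $\zeta_i\sim\mathcal N(0,2\,\mathrm{Id})$. Fill in the rest from the original conditional law.

Each procedure makes $k$ queries. Their densities with respect to the original law are

$$\rho_1=2^{-k/2}e^{S/4},\qquad\rho_2=\frac1k\sum_i2^{-1/2}e^{\eta_i^2/4},\qquad\rho_3=\frac1k\sum_i2^{-d/2}e^{\|\zeta_i\|^2/4}.$$

All three can be computed from any realization. Choose one of the procedures uniformly and return

$$\widehat D=\frac{3D}{\rho_1+\rho_2+\rho_3}.$$

This has the required mean. We will show that

$$|\widehat D|\le3\cdot2^Ne^{-5(N+n)}, \tag{10}$$

which is at most $16^{-N}/m$ because $N\ge2$. We may assume $D\ne0$.

By (9), for a mark in a cell of length $h$,

$$|A_i|\le16\sqrt{h\Delta_i}\,\frac{|\langle v_i,y-B_{r_i}\rangle|}{t_I-r_i}+16\sqrt h\,|\nu_i|. \tag{11}$$

If $I$ is regular, Lemma 2 and admissibility turn this into

$$|A_i|\le\frac12+\frac{|\nu_i|}{256n}\le e^{\nu_i^2/8},\qquad\text{and hence}\qquad|D|\le2^N4^{-k}e^{S/8}. \tag{12}$$

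**Case 1: $I$ is regular and its children are cells.** Some factor was clipped, so $|A_i|>1$ for some $i$. By (12), $S\ge(128n)^2\ge40(N+n)$. Therefore

$$|\widehat D|\le3|D|/\rho_1\le3\cdot2^Ne^{-S/8},$$

which implies (10).

**Case 2: $I$ is regular and its children are blocks.** One child is not regular, since otherwise $D=0$. Take a mark that violates (6) in that child. It satisfies (6) in $I$, so (5) and (9) force

$$\eta_i^2>80(N/2+n)\ge40(N+n).$$

Using $\rho_1+\rho_2\ge2\sqrt{\rho_1\rho_2}$ and (12), we get

$$|\widehat D|\le\tfrac32\,2^N\,4^{-k}2^{(k+1)/4}\sqrt k\;e^{-\eta_i^2/8}\le3\cdot2^Ne^{-\eta_i^2/8}.$$

This implies (10) and proves the first assertion of the lemma. The dimension has played no role so far.

**Case 3: $D=D^\sharp$ and the root is not regular.** Put $\lambda=\max_i\|y-B_{r_i}\|/\sqrt{T-r_i}$. The failure of (6) implies $\lambda>\Lambda$. By (9),

$$\frac{y-B_{r_i}}{\sqrt{T-r_i}}=\frac{\sqrt{T-r_i}}T\,y-\sqrt{\frac{r_i}T}\,\zeta_i.$$

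Since $\|y\|\le m/512=\Lambda\sqrt T/2$, we obtain $\max_i\|\zeta_i\|\ge\lambda/2$.

Condition (6) does hold with $u_I$ multiplied by $\lambda/\Lambda$. Thus (11) gives $|A_i|\le(\lambda/\Lambda)e^{\nu_i^2/8}$. For $a\ge0$ and $z>0$, we have $\Gamma(a+1)\ge\int_z^\infty t^ae^{-t}dt\ge z^ae^{-z}$. It follows that $\omega_j(\lambda/\Lambda)^j\le e^{\pi\lambda^2/\Lambda^2}$ for every $j$. Applying this in each cell,

$$|D|\le2^m8^{-k}\exp\big(\pi m\lambda^2/\Lambda^2+S/8\big).$$

Now use $\rho_1+\rho_3\ge2\sqrt{\rho_1\rho_3}$, together with $\Lambda^2\ge1024m$ and $\Lambda^2\ge64d$:

$$|\widehat D|\le3\cdot2^m\,2^{d/4}\exp\Big(\frac{\pi m\lambda^2}{\Lambda^2}-\frac{\lambda^2}{32}\Big)\le3\cdot2^me^{-\lambda^2/64}\le3\cdot2^me^{-16m}.$$

This implies (10) with $N=m$. ∎

### A.4 Correctness of the algorithms (Lemma 4)

**Cells.** The event $k=0$ has probability $1/2$, is independent of the path, and gives $V_J^*=2$. Hence $U_J$ and $V_J^*$ have the same conditional mean given the endpoints.

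For $k\ge1$, the last clipped factor is symmetric given the earlier factors. Thus $\mathbb EU_J=1$ under unconditioned Brownian motion. Step 1 of DRAW therefore accepts with probability $1/2$ and samples $Q_J$ exactly, using two expected queries.

**RATIO on a block.** By the Markov property, the weight $V^*_{I'}V^*_{I''}$ represents $Q_{I'}Q_{I''}$. The two recursive calls are independent given $z$. By induction, $\mathbb E\Pi$ is the density of $Q_{I'}Q_{I''}(x,\cdot)$ at $y$, divided by $\varphi_{|I|}(y-x)$. Unbiasedness now follows from (7) and Lemma 3.

By induction also $\Pi\in[4\cdot4^{-N},4^N/4]$, and adding $\widehat D_I$ leaves the result in the stated range. Each level of the recursion uses $N$ expected queries.

**DRAW on a block.** We have

$$4\cdot16^{-N}\le m\theta_I\Pi\le\tfrac14,\qquad m|\widehat D_I|\le16^{-N},$$

so the acceptance probability in step 2 lies in $[0,1]$. Step 3 is chosen with probability $(1-\theta_I)M_{I'}M_{I''}/M_I$. Steps 2 and 3 thus contribute, respectively,

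$$\frac{\theta_IQ_{I'}Q_{I''}+(Q_I-Q_{I'}Q_{I''})}{M_I}\qquad\text{and}\qquad\frac{(1-\theta_I)Q_{I'}Q_{I''}}{M_I}.$$

Their sum is $Q_I/M_I$. In particular, $Q_I$ is nonnegative. Since $\theta_I\le1/m$, induction gives $1\le M_I\le(1+1/m)^{N-1}\le e$.

One run calls DRAW at most once on each node, and enters step 2 there with probability at most $1/m$. Its expected cost is therefore at most $2m+n(n+1)\le3m$. ∎

### A.5 Upper bound (Theorem 1)

The chosen $m$ is $O(T\log^2(2T)+\sqrt{TL})$. It suffices to prove that both samplers are accurate and have cost $O(m)$.

**Approximate sampler.** The root weights $V$ and $V^*$ agree when the root is regular, and $|V-V^*|\le|V|$ always. Hence the total variation norm satisfies

$$\|P_{[0,T]}(0,\cdot)-Q_{[0,T]}(0,\cdot)\|_1\le\mathbb E\big[|V|\,\mathbf 1\{\text{the root is not regular}\}\big],$$

where the Brownian motion is now unconditioned.

Fix the times of the $k$ marks. Given the past and the answer $b_i$, the factor $A_i$ is a centered Gaussian of variance at most $256h\le1$. Thus $\mathbb E\prod_iA_i^2\le1$.

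By the rotation in (2), $\langle v_i,B_T-B_{r_i}\rangle/\sqrt{T-r_i}$ is a standard scalar Gaussian. The root is therefore irregular with probability at most $2ke^{-\Lambda^2/2}$. By (8), (4) and the Cauchy–Schwarz inequality, the norm above is at most

$$\sup_k\,2^m4^{-k}\sqrt{2k}\;e^{-\Lambda^2/4}\le e^{-\Lambda^2/5}\le e^{-L}=\varepsilon.$$

The mass of $Q_{[0,T]}(0,\cdot)$ is thus within $\varepsilon$ of one. After normalization, its $L^1$ error is at most $2\varepsilon$, so its total variation distance from the target is at most $\varepsilon$. Each attempt succeeds with probability at least $(1-\varepsilon)/e$. Wald's identity gives cost $O(m)$.

**Exact sampler.** Let $p$ be the density of $X_T$. In the second branch $m_y>m$, so the larger tree is admissible and the last assertion of Lemma 3 applies to it. The proof of Lemma 4 then gives $0\le Y\le4^{m_y}$ and $\mathbb EY=p(y)/\varphi_T(y)$ for almost every $y$.

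Put $z^2=\|y\|^2/T$. From $\|y\|>m/512$ we get $z^2\ge16d$. From $m_y<1024\|y\|$ and admissibility we get $z^2\ge64m_y$. The acceptance probability is valid, because

$$mY\frac{\varphi_T(y)}{\varphi_{2T}(y)}\le8^{m_y}2^{d/2}e^{-z^2/4}\le1.$$

The first branch produces the sub-density $p/(M+1/m)$ on $\{\|y\|\le m/512\}$, by the proof of Lemma 4 with $D^\sharp$ at the root. The second branch produces the same sub-density on the complement. Each attempt therefore succeeds with probability $1/(M+1/m)\ge1/3$, and the output has density exactly $p$.

The first branch costs at most $3m$. The second is chosen with probability at most $1/m$ and costs $O(m_y^2)=O(\|y\|^2)$. Since $\mathbb E\|y\|^2=2dT=O(m^2)$, the total cost is $O(m)$. ∎

### A.6 Lower bound (Theorem 2)

Let $q$ be the cost of an $\varepsilon$-accurate sampler. Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\int\psi=1/2$. All drifts below are constant or are built from disjoint translates of $\psi$, so they have the stated smoothness.

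**Step 1: $q=\Omega(T)$.** The constant drifts $\pm e_1$ give laws of $X_T$ at total variation distance at least $0.68$. A run without queries behaves identically on both. Hence $q\ge0.48$, which settles the case $T<6400$.

For $T\ge6400$, take

$$b(t,x)=e_1\sum_{i=1}^{\lfloor T\rfloor}a_i\psi(t-i+1).$$

The $a_i$ are independent signs, with mean $0$ under one prior and mean $\beta=40/\sqrt T\le1/2$ under another. Under either prior, the first coordinate of $X_T$ has variance at most $5T/4$. Its two means differ by at least $19\sqrt T$. By Chebyshev's inequality, the two averaged laws of $X_T$ are at distance at least $0.9$. The averaged output laws are then at distance at least $1/2$.

A query reveals at most one sign. By the chain rule, the relative entropy of the transcript under the first prior with respect to the second is at most $-\frac q2\log(1-\beta^2)\le q\beta^2$. Pinsker's inequality gives $q\ge T/3200$.

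**Step 2: $q=\Omega(\sqrt{TL})$.** By Step 1, we may assume $L\ge C_0T$ for a large absolute constant $C_0$. Put $d'=\lfloor L\rfloor\le d$ and $\ell=\lfloor\sqrt{d'T}/4\rfloor$.

Let $w$ range over the $2^{d'}$ unit vectors whose first $d'$ coordinates are $\pm1/\sqrt{d'}$. For $a$ uniform in $\{0,1\}^\ell$, define

$$b_{w,a}(x)=w\,g_a(\langle w,x\rangle),\qquad g_a(z)=\sum_{i=1}^\ell a_i\psi(z+i).$$

Let $\mathcal A=\{y:\sum_{j\le d'}|y_j|\ge\ell\sqrt{d'}\}$. Using the signs of the first $d'$ coordinates, partition it into sets $\mathcal A_w$ such that $\langle w,y\rangle\le-\ell$ on $\mathcal A_w$.

*The true process rarely ends in $\mathcal A_w$.* Girsanov's theorem and Itô's formula give its density as

$$p_{w,a}(y)=\varphi_T(y)\,\mathbb E\Big[\exp\Big(\int_0^{\langle w,y\rangle}g_a-\frac12\int_0^T(g_a'+g_a^2)(\langle w,B_t\rangle)\,dt\Big)\ \Big|\ B_T=y\Big].$$

On $\mathcal A_w$, the first integral equals $-\frac12\sum_ia_i$. The second term is at most $C_1T$, where $C_1=\|\psi'\|_\infty/2$. Since $(1+e^{-1/2})/2\le e^{-1/5}$ and the sets $\mathcal A_w$ are disjoint,

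$$\sum_w\mathbb E_a\int_{\mathcal A_w}p_{w,a}\le e^{C_1T-\ell/5}. \tag{13}$$

*A cheap sampler ends there too often.* Under $\varphi_T$, the sum $\sum_{j\le d'}|y_j|$ has mean at least $\frac34d'\sqrt T$ and variance at most $d'T$. For $d'\ge16$, Chebyshev's inequality shows that $\mathcal A$ has probability at least $3/4$.

Run the sampler on the zero drift. By accuracy and Markov's inequality, with probability at least $\frac34-\frac1{10}-\frac14=\frac25$ it makes at most $4q$ queries and outputs a point of $\mathcal A$.

Fix the random seed of such a run, and let $\mathcal A_w$ contain its output. Each query meets at most one bump of $b_{w,a}$. With probability at least $2^{-4q}$ over $a$, all these bumps are absent. In that event, the run on $b_{w,a}$ is identical to the run on the zero drift.

Sum over $w$, apply $\varepsilon$-accuracy to each $b_{w,a}$, and use (13). This gives

$$\tfrac25\,2^{-4q}\le e^{C_1T-\ell/5}+2^{d'}\varepsilon\le e^{C_1T-\ell/5}+e^{-0.3L}.$$

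For large $C_0$, both terms on the right are at most $e^{-\sqrt{TL}/40}$. Taking logarithms gives $q=\Omega(\sqrt{TL})$. ∎

### A.7 Diffusion models (Corollary 1)

Project $\hat f$ onto the ball of radius $R$. This does not increase $\varepsilon_{\rm sc}$, because $\|f\|\le R$. Both drifts are now bounded, so Girsanov's theorem bounds the relative entropy of the true path law with respect to the learned one by $\varepsilon_{\rm sc}^2/2$. By Pinsker's inequality, their endpoints are within total variation distance $\varepsilon_{\rm sc}/2$. Apply Theorem 1 to the learned drift with $T=\sigma^{-2}$, and multiply the output by $\sigma^2$. ∎
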